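# The Convexity Index of Random Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The convexity index of a set of true and false points in $\{0,1\}^n$ is the largest $k$ for which the set has a $k$-convex Boolean extension. We determine this index when the points are random. For every $k$, and for all sample sizes from $n$ upwards, we give an explicit quantity which decides whether a $k$-convex extension is likely to exist. For exponentially large samples this locates the index up to an additive error that is bounded in probability. The main step is to find, for every $k$, the sample size at which the $k$-convex hull of a random set becomes the whole cube. This threshold is sharp whenever $k=o(n)$. It was previously known for $k=2$, where it is the threshold of two-neighbour bootstrap percolation.

# 1 Introduction

Logical analysis of data [5] explains a set of true and false points by a Boolean function which agrees with them. Ekin, Hammer and Kogan [6, 7] proposed to use $k$-convex functions for this purpose. The true set of such a function consists of subcubes at pairwise distances greater than $k$. They defined the *convexity index* $\chi$ of a data set as the largest $k$ for which a $k$-convex extension exists, and showed how to compute it in polynomial time. Stadtländer, Horváth and Wrobel [10] extended their algorithms to other metric spaces.

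A large index suggests that the data have structure, but only if it exceeds the index of data which have none. We therefore ask: *what is the convexity index of pure noise?* We know of no earlier study of this question.

The closest earlier work concerns $k=2$. The 2-convex hull of a set is its closure under two-neighbour bootstrap percolation. The density at which this closure becomes the whole cube was found up to a constant factor by Balogh and Bollobás [2], asymptotically by Balogh, Bollobás and Morris [3], and to second order by Chen and Yang [4]. Larger alphabets are treated in [4, 9], always with subcubes merging at distance 2. The long-range process of Zhu [11] is a different one, since subcubes are not closed under it.

We answer the question for all $k$. We find the threshold at which the $k$-convex hull of the true points *collapses*, i.e. becomes the whole cube (Theorem 5.2), and the threshold at which a $k$-convex extension ceases to exist (Theorem 6.1). It follows that with about $m$ true points the index fluctuates by $O(\sqrt{n/\log m})$ around an explicit number. For $k=2$ our collapse threshold agrees with that of [4]. The range $k\ge3$ is new.

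With $2^{Rn}$ points of each kind, $\chi/n$ converges to an explicit function of $R$ (Corollary 6.3). Two mechanisms compete. For some $R$ the index is set by a false point lying between two nearby true points. For other $R$ it is set by a small group of true points whose span absorbs the whole sample, and then the $(\chi+1)$-convex hull is already the constant 1.

Our plan comes from the papers on $k=2$. The upper bound examines the first large merger, an idea going back to [1], and counts the final one-point additions together, as in [4]. The lower bound applies the second moment method to sequentially spanning sets [2, 3, 9], after discarding some of them as in [4]. The additional difficulty is to lose no more than a constant factor while $k$ ranges from 2 to a multiple of $n$. We do this by classifying clusters by size instead of dimension, by averaging over translations, and by replacing inclusion–exclusion with an encoding by increasing real sequences.

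# 2 Basic Concepts

## 2.1 Convex functions

Let $B^n=\{0,1\}^n$, with the Hamming distance, and let $2\le k\le n$. We identify a Boolean function with its true set. The *span* $\langle S\rangle$ of a nonempty set $S$ is the smallest subcube containing it. Its dimension, written $\dim S$, is the number of coordinates on which $S$ is not constant.

A set is *$k$-convex* if it contains $\langle x,y\rangle$ whenever it contains two points $x,y$ at distance at most $k$. The *$k$-convex hull* $[S]_k$ is the smallest $k$-convex set containing $S$. A *partially defined Boolean function* (pdBf) is a pair $(T,F)$ of disjoint subsets of $B^n$. An *extension* of it is a function which is true on $T$ and false on $F$.

**Proposition 2.1 (Ekin, Hammer, Kogan [7, Sections 3 and 4])** *Start with the points of $T$, and as long as two of the current subcubes are at distance at most $k$, replace them by their span. The union of the final subcubes is $[T]_k$. The pdBf $(T,F)$ has a $k$-convex extension if and only if $[T]_k\cap F=\emptyset$.*

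We put $\chi=1$ if there is no 2-convex extension. Thus $\chi<k$ if and only if $[T]_k$ meets $F$.

## 2.2 Random data

**Definition 2.2** *Let $m,m'\ge n$ be real numbers with $m+m'\le2^n$. In the* random pdBf *$(T,F)$ each point of $B^n$ is, independently, true with probability $p=m2^{-n}$, false with probability $p'=m'2^{-n}$, and unobserved otherwise.*

Limits are taken as $n\to\infty$, with $k,m,m'$ arbitrary functions of $n$, and "whp" means with probability tending to 1. The letters $C,c$ denote positive constants which may change from line to line and do not depend on $n,k,m,m'$. Throughout, $\rho=2^k$.

The fraction of points within distance $k$ of a subcube of codimension $r$ is

$$\beta(r)=2^{-r}\sum_{d\le k}\binom rd .$$

We put $\beta(r)=1$ for $r<0$, and

$$q_i=\beta(n-ik),\qquad Q_j=q_0q_1\cdots q_{j-1}.$$

**Lemma 2.3**

**(i)** *If $r\ge2k$, then $\binom rk2^{-r}\ge\left(1-\frac{k}{r-k}\right)\beta(r)$.*

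**(ii)** *The ratio $\beta(r+1)/\beta(r)$ is nonincreasing and lies in $[\frac12,1]$. Hence $q_{i+1}/q_i$ is nonincreasing and lies in $[1,\rho]$.*

**(iii)** *If $0\le l\le i\le n/k$, then $q_l/q_i\le(2/3)^{k(i-l-4)}$ and $q_l/q_i\le2^{4-(i-l)}$.*

**Proof.** Part (i) holds because $\binom r{d-1}/\binom rd\le k/(r-k)$ for $d\le k$. The ratio in (ii) equals 1 for $r<k$, and equals $1-\frac12\binom rk/\sum_{d\le k}\binom rd$ for $r\ge k$. Each $\binom rd/\binom rk$ is nonincreasing in $r$, which gives (ii). By (i), the ratio is at most $2/3$ for $r\ge4k$. Since $n-(i-4)k\ge4k$, this gives (iii). □

## 2.3 The threshold quantities

Let $\lambda=\lambda_k$ be the smallest positive zero of

$$f(z)=\sum_{i\ge0}\frac{(-z)^i}{i!\,\rho^{i(i-1)/2}}.$$

On $[0,2]$ we have $1-z\le f(z)\le1-z+z^2/8$, so $1\le\lambda\le1.2$. The number $\lambda_2\approx1.166$ is the constant of [3].

**Lemma 2.4** *Let $\xi_1,\dots,\xi_L$ be independent and uniform on $[0,1]$, and let $\gamma_L$ be the probability that $\xi_i<\rho\xi_{i+1}$ for all $i<L$. Then*

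$$\lambda^{-L}\le\gamma_L\le\tfrac32\lambda^{-L}.$$

*Conditionally on this event and on $\xi_1,\dots,\xi_{i-1}$, the density of $\xi_i$ is at most $5/2$. Moreover, $\lambda_k$ is nonincreasing in $k$.*

**Proof.** On $[0,1]$ put $g_0=1$ and $g_{L+1}(x)=\int_{x/\rho}^1g_L$, so that $\gamma_L=g_L(0)$. The function $\phi(x)=f(\lambda x/\rho)$ takes values in $[0.7,1]$. Since $f'(z)=-f(z/\rho)$ and $f(\lambda)=0$, we have $\int_{x/\rho}^1\phi=\phi(x)/\lambda$. By induction,

$$\lambda^{-L}\phi\le g_L\le\lambda^{-L}\phi/0.7 .$$

At $x=0$ this gives the first claim. With $\xi_0=0$, the conditional density at $y$ is at most $g_{L-i}(y)/g_{L-i+1}(\xi_{i-1})\le\lambda/0.49<5/2$. Finally, $\gamma_L$ is nondecreasing in $k$, and $\gamma_L^{1/L}\to1/\lambda$ as $L\to\infty$. □

**Definition 2.5** *Put $N_j=m^{j+1}\lambda^{-j}Q_j$ for $j\ge0$, and*

$$\Lambda=\min_{j\ge1}N_j,\qquad \Psi=\max_{j\ge1}\,\min\{N_1,\dots,N_j,\;p'\rho^jN_j\}.$$

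The ratios $\tau_j=N_{j+1}/N_j=mq_j/\lambda$ are nondecreasing. Let $J$ be the least $j\ge1$ with $\tau_j\ge1$. Since $q_{\lfloor n/k\rfloor}=1$, we have $J\le n/k$. Also

$$\Lambda=N_J,\qquad \Psi=\max\Big\{\Lambda,\ \max_{1\le j<J}N_j\min(1,p'\rho^j)\Big\}.\tag{1}$$

# 3 Clusters

We first bound the number of sets which the procedure of Proposition 2.1 can merge into one subcube.

**Definition 3.1** *Two sets are* close *if their spans are at distance at most $k$. A* cluster *is a single point, or the union of two disjoint close clusters. Its* order *is its number of points minus one.*

By induction, a cluster of order $j$ has dimension at most $jk$. The final subcubes in Proposition 2.1 are the spans of clusters which partition $T$. Let $c_j$ be the expected number of clusters of order $j$ contained in $T$.

**Lemma 3.2** *The expected number of pairs of disjoint close clusters in $T$, of orders $a$ and $b$, is at most $c_ac_bq_{a+b}$.*

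**Proof.** Any two clusters of these orders are both constant on at least $n-(a+b)k$ coordinates. If one is translated by a uniformly random vector, they are therefore close with probability at most $q_{a+b}$. The claim follows because translations permute the clusters of order $b$. □

A subcube $A$ *absorbs* a collection of points if they can be ordered so that each is within distance $k$ of the span of $A$ and the preceding points. The next proof exposes points one at a time, as is usual for infection processes (see e.g. [8]).

**Lemma 3.3** *A subcube $A$ of dimension at most $ak$ absorbs $L$ independent uniform points with probability at most $L!\,\gamma_L\,q_a\cdots q_{a+L-1}$.*

**Proof.** To avoid ties, draw the points from $B^n\times[0,1)$. Let $\Gamma(A)$ be the part of this space within distance $k$ of $A$. Its measure is at most $q_a$. Let $v(a,L,x)$ be the volume of

$$\{x<y_1<\dots<y_L:\ y_i\le q_{a+i-1}\text{ for all }i\}.$$

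We claim that if $U\subseteq\Gamma(A)$ has measure $x$, then the probability that the points avoid $U$ and are absorbed is at most $L!\,v(a,L,x)$.

This is trivial for $L=0$. For $L\ge1$, identify $\Gamma(A)\setminus U$, preserving measure, with an interval starting at $x$. On the event in question some point falls in this interval. Let $z$ be the leftmost one, at position $y$. The other points are absorbed by $\langle A,z\rangle$, which has dimension at most $(a+1)k$. They also avoid $U\cup[x,y)$, a subset of $\Gamma(\langle A,z\rangle)$ of measure $y$. By induction, the probability is at most

$$L\int_x^{q_a}(L-1)!\,v(a+1,L-1,y)\,dy=L!\,v(a,L,x).$$

Now take $x=0$, substitute $y_i=q_{a+i-1}\xi_i$, and use $q_{i+1}\le\rho q_i$. □

**Proposition 3.4** *For $j\le n/k$ we have $c_j\le CN_j$.*

**Proof.** Put $t_j=c_j/N_j$, so that $t_0=1$. We have

$$\frac{c_ac_bq_{a+b}}{N_{a+b+1}}=\lambda\,t_at_b\prod_{l<b}\frac{q_l}{q_{a+l}}.\tag{2}$$

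Lemma 3.2 thus gives $t_j\le\lambda\sum_{a+b=j-1}t_at_b$. Comparison with the Catalan numbers yields $t_j\le(4\lambda)^j\le5^j$.

Take a cluster of order $j$, and undo its last merger as long as that merger adds a single point. What remains is a *core*, which is either one point or the union of two disjoint close clusters of orders $a\ge b\ge1$. The span of the core absorbs the removed points. By Lemmas 3.3 and 2.4, a given core of order $i$ has on average at most $\frac32N_j/N_i$ such completions in $T$. By Lemma 3.2, (2) and Lemma 2.3(iii),

$$t_j\le\frac32+2\sum_{1\le b\le a<j}t_at_b\,2^{(4-a)b}\le\frac32+\sum_{1\le a<j}\delta_at_a,\qquad\delta_a=2\sum_{b=1}^a(5\cdot2^{4-a})^b.$$

By induction $t_j\le\frac32\prod_{a<j}(1+\delta_a)$. This is bounded, since $\sum\delta_a<\infty$. □

A *critical pair* consists of two disjoint close clusters of orders $b\le a\le J-1$ with $a+b\ge J-1$. Every cluster of order at least $J$ contains a critical pair.

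**Proposition 3.5** *The expected number of critical pairs in $T$ is at most $C\Lambda$.*

**Proof.** By Lemma 3.2 and Proposition 3.4 it suffices to sum $N_aN_bq_{a+b}$. With $h=J-1-a$, so that $0\le h\le b$, we have

$$\frac{N_aN_bq_{a+b}}{\lambda\Lambda}=\prod_{i=0}^{h-1}\frac{\tau_i}{\tau_{a+i}}\cdot\frac{\tau_{a+b}}{\tau_{J-1}}\prod_{i=h}^{b-1}\tau_i .$$

For $b=0$ this equals 1. If $b\ge1$, then $J\ge2$ and $\tau_{J-1}<1$. Lemma 2.3(ii) gives

$$\tau_{a+b}/\tau_{J-1}\le(\tau_{J-1}/\tau_{J-2})^{b-h}\le\tau_{J-2}^{-(b-h)}.$$

The expression is therefore at most

$$\prod_{i=0}^{h-1}\frac{q_i}{q_{a+i}}\prod_{i=h}^{b-1}\frac{q_i}{q_{J-2}}.$$

Every factor is at most 1. Since $a\ge(J-1)/2$, the factor with $i=0$ is at most $2^{5-J/2}$. The sum over $a,b$ is thus at most $1+J^22^{5-J/2}\le C$. □

# 4 Chains

We now construct enough weakly dependent clusters to match Proposition 3.4.

**Definition 4.1** *An* ordered chain *of order $j$ is a sequence $x_0,\dots,x_j$ in which each $x_i$, $i\ge1$, is at distance exactly $k$ from $\langle x_0,\dots,x_{i-1}\rangle$. Its set of points is a* chain*.*

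A chain of order $j$ is a cluster of dimension $jk$. In this section $K\ge2$ is fixed, constants may depend on $K$, $n$ is large, and

$$k\le0.4n,\qquad j\ge1,\qquad N_1\ge1,\qquad N_j\ge1,\qquad mq_{j-1}\le K.\tag{3}$$

Chains have order $j$ unless stated otherwise. We write $M=n-jk$, and let $j_0$ be a sufficiently large constant.

**Lemma 4.2** *We have $m\ge e^{n/100}$ and $M\ge1.01k$. If $j\ge j_0$, then*

$$m^aQ_a\le2^{-akj/4}\quad(1\le a\le j),\qquad kj^2\le4n,\qquad k/M\le8/j^2 .$$

**Proof.** Hoeffding's inequality gives $q_0\le e^{-n/50}$, so $N_1\ge1$ implies $m\ge e^{n/100}$. If $M<1.01k$, then

$$q_{j-1}=\beta(M+k)\ge2^{-0.01k}\beta(2k)\ge2^{-1-0.004n},$$

contradicting $mq_{j-1}\le K$.

By Lemma 2.3(iii), $mq_i\le K(2/3)^{k(j-5-i)}$ for $i<j$. Hence $m^aQ_a\le\big(K(2/3)^{k(j-9)/2}\big)^a$, which is at most $2^{-akj/4}$ when $j\ge j_0$. Taking $a=j$ gives $1\le N_j\le2^{n-kj^2/4}$. So $kj^2\le4n$, whence $M\ge n/2$ and $k/M\le8/j^2$. □

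For a nonempty set $S$ of $j+1-u$ points, let $\mathrm{ext}(S)$ be $p^u$ times the number of chains containing $S$.

**Lemma 4.3** *If $j<j_0$, then $\mathrm{ext}(S)\le C$. If $j\ge j_0$ and $\dim S\ge(j-u)k+s$, where $s\ge0$, then $\mathrm{ext}(S)\le C4^{-u}j^{-s}$.*

**Proof.** Choose an ordering of each chain containing $S$, and let $x_a$ be its first point in $S$. We count the choices of the points outside $S$, giving each point weight $p$.

If $a\ge1$, there are at most $j$ choices of $x_a$. By translation invariance, at most $2^{an}Q_a$ ordered chains of order $a$ end at a given point. So the choices of $x_0,\dots,x_{a-1}$ have total weight at most $jm^aQ_a$.

Let $z_1,\dots,z_v$, where $v=u-a$, be the other points outside $S$, in chain order. Let $k-\sigma_l$ be the distance of $z_l$ from

$$A_l=\langle S,x_0,\dots,x_{a-1},z_1,\dots,z_{l-1}\rangle .$$

This subcube contains all predecessors of $z_l$, so $\sigma_l\ge0$. Its codimension is $M+\sum_{l'\ge l}(k-\sigma_{l'})$. Since $jk\ge\dim S+\sum_l(k-\sigma_l)$, we also have

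$$\sigma_1+\dots+\sigma_v+ak\ge s.\tag{4}$$

Fix the numbers $\sigma_l$. We bound the weight of the choices of $z_l$ in two ways.

* Put $\pi(d)=2^{-M-d}\sum_{i\le d}\binom{M+d}i$ and $\eta=2k/(M+k)$. The identity $\binom{M+d-1}{i-1}=\frac i{M+d}\binom{M+d}i$ gives $\pi(d-1)\le\eta\pi(d)$ for $1\le d\le k$. Also $\pi(k)=q_{j-1}$. Since $A_l$ has codimension at least $M+k-\sigma_l$, the weight is at most $m\pi(k-\sigma_l)\le K\eta^{\sigma_l}$.
* If $l$ is the $i$-th index from the end with $\sigma_l=0$, then $A_l$ has codimension at least $M+ik$. The weight is then at most $mq_{j-i}\le K2^{5-i}$.

Since $\eta\le2/2.01$ and $m^aQ_a\le K^a$, the first bound settles the case $j<j_0$.

Let $j\ge j_0$. Multiply each term of our count by $j^{\sigma_1+\dots+\sigma_v+ak-s}$, which is at least 1 by (4), and sum over all the $\sigma_l$. By Lemma 4.2, for $a\ge1$ and $b\ge0$,

$$j^{ak+1}m^aQ_a\le8^{-a},\qquad\sum_{\sigma\ge1}K(\eta j)^\sigma\le\frac1{16},\qquad\prod_{i=1}^bK2^{5-i}\le C16^{-b}.$$

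Letting $b$ be the number of indices with $\sigma_l=0$, we obtain

$$\mathrm{ext}(S)\le Cj^{-s}\sum_{a=0}^u8^{-a}\sum_b\binom{u-a}b16^{-(u-a)}=Cj^{-s}(u+1)8^{-u}\le C4^{-u}j^{-s}.\qquad\square$$

In an ordered chain, let $D_i$ be the block of $k$ coordinates which become nonconstant when $x_i$ is added. Thus $x_i$ differs from $x_0$ on all of $D_i$, and agrees with $x_0$ outside $D_1\cup\dots\cup D_i$. A chain may have many orderings. The following distribution avoids counting them separately.

**Lemma 4.4** *There are a number $Z\ge cN_jp^{-j-1}$ and a probability distribution on ordered chains with the following properties.*

**(i)** *For any set $G$ and point $x$, the probability that $\{x_0,\dots,x_j\}=G$ and $x_0=x$ is at most $1/Z$.*

**(ii)** *Given all the blocks and $x_0,\dots,x_{i-1}$, the restriction of $x_i$ to $D_1\cup\dots\cup D_{i-1}$ takes each value with probability at most $\frac52\rho^{1-i}$.*

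**Proof.** Choose uniformly and independently a point $x_0$, a sequence of disjoint $k$-element blocks $D_1,\dots,D_j$, and a vector from the region

$$Y_1<Y_2<\dots<Y_j,\qquad 0\le Y_i<\rho^{i-1}.$$

Write $\lfloor Y_i\rfloor=\sum_{1\le l<i}y_{il}\rho^{l-1}$ in base $\rho$. Let the $k$ bits of $y_{il}$ specify where $x_i$ differs from $x_0$ on $D_l$. This defines an ordered chain. Property (ii) follows from Lemma 2.4 with $\xi_i=Y_i\rho^{1-i}$.

The space of choices has total measure $Z=2^n\gamma_j\prod_{i=0}^{j-1}\binom{n-ik}k\rho^i$. By Lemmas 2.3(i), 2.4 and 4.2,

$$p^{j+1}Z=m^{j+1}\gamma_j\prod_{i=0}^{j-1}\binom{n-ik}k2^{-(n-ik)}\ge(1-k/M)^jN_j\ge cN_j .$$

For (i), mark each $x_i$, $i\ge1$, with the fractional part of $Y_i$. We claim that $x_0$ and the unordered set of marked points determine the ordering. Suppose that $x_0,\dots,x_{i-1}$, and hence $D_1,\dots,D_{i-1}$, are known. A remaining point $x_l$ is at distance $k$ from $\langle x_0,\dots,x_{i-1}\rangle$ exactly when its digits $y_{li},\dots,y_{l,l-1}$ vanish. In that case $Y_l$ can be read off from the point and its mark. Among these points, $x_i$ is the one with the least $Y_l$, which proves the claim.

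Different orderings of $G$ starting at $x$ therefore use disjoint sets of mark vectors in $[0,1)^{G\setminus\{x\}}$. Their total measure is at most 1. □

**Proposition 4.5** *Under (3), there is a translation invariant family $\mathcal G$ of chains such that*

$$|\mathcal G|\,p^{j+1}\ge cN_j,\qquad\sum_{G'\in\mathcal G:\ G'\cap G\ne\emptyset}p^{|G'\setminus G|}\le C\quad\text{for all }G\in\mathcal G .$$

**Proof.** For a chain $G$, let $E(G)$ be the sum of $\mathrm{ext}(S)$ over the nonempty sets $S\subseteq G$. Let $w(G)$ be the number of points of $G$ at distance exactly $k$ from another point of $G$. An ordering of $G$ must start at such a point. We bound the means of $w$ and $E$ under the distribution of Lemma 4.4.

For $l<i$, the points $x_l,x_i$ are at distance $k$ only if they agree on $D_1\cup\dots\cup D_{i-1}$. So the mean of $w$ is at most $5\sum_{i\ge1}i4^{1-i}<10$.

If $j<j_0$, then $E\le C$ by Lemma 4.3. Let $j\ge j_0$, fix a nonempty set $I\subseteq\{0,\dots,j\}$, and put $S=\{x_i:i\in I\}$ and $a=\min I$. Call an index $i>a$ outside $I$ *hidden* if all points of $S$ agree with $x_0$ on $D_i$. Let $h$ be the first hidden index, or $j+1$ if there is none.

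The point $x_a$ agrees with $x_0$ on $D_i$ for every $i>a$. Hence $S$ varies on all of $D_i$ when $i\in I\setminus\{a\}$, and on some coordinate of $D_i$ when $i\in(a,h)\setminus I$. Lemma 4.3 thus applies with $s=|(a,h)\setminus I|$. By Lemma 4.4(ii), a given index $h\le j$ is hidden with probability at most $(5/8)^{|I\cap(h,j]|}$.

Now sum over $I$ with $a$ and $h$ fixed. The indices below $a$ contribute the factor $4^{-a}$. Each index in $(a,h)$ contributes $1+\frac1{4j}$. If $h\le j$, then $h$ contributes $\frac14$, and each later index contributes $\frac58+\frac14$. The mean of $E$ is therefore at most

$$C\sum_{a\ge0}4^{-a}e^{1/4}\Big(1+\frac14\sum_{t\ge0}(7/8)^t\Big).$$

In both cases the mean of $E$ is at most a constant $C_1$. Let $\mathcal G$ consist of the chains with $w\le40$ and $E\le4C_1$. By Markov's inequality $\mathcal G$ has probability at least $\frac12$. By Lemma 4.4(i) each of its members has probability at most $40/Z$. Hence $|\mathcal G|\ge Z/80$. The sum in the statement is at most $E(G)$. □

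# 5 Collapse of the Convex Hull

A subcube which expects many true points nearby is unlikely ever to stop growing.

**Lemma 5.1** *Let $K\ge800$ be fixed, $n$ large, and $m\ge e^{n/100}$. If a subcube $A$ has codimension $M$ and $m\beta(M)\ge K$, then*

$$\Pr([A\cup T]_k\ne B^n)\le2000/K.$$

**Proof.** Starting with $A$, examine one at a time the unexamined points at distance between 1 and $k$ from the current subcube. Whenever such a point is true, pass to the span. The outcomes form an initial segment of a sequence of independent trials with success probability $p$.

Suppose that the process stops at codimension $M-i\ge1$. Then it has made at least $2^{n-1}\beta(M-i)$ trials, with at most $i$ successes. Since $\beta$ is log-concave and $\beta(0)=1$,

$$m\beta(M-i)\ge m\beta(M)^{1-i/M}\ge K(m/K)^{i/M}\ge Ke^{i/200}.$$

The expected number of successes in the first $\lceil2^{n-1}\beta(M-i)\rceil$ trials is thus at least $\frac K2e^{i/200}\ge2i$. By Chebyshev's inequality, the probability of stopping at this codimension is at most $8e^{-i/200}/K$. Summing over $i\ge0$ gives the claim. □

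**Theorem 5.2** *Let $2\le k\le n$.*

1. $\Pr([T]_k=B^n)\le C\Lambda$.
2. *If $\Lambda\to\infty$, then $[T]_k=B^n$ whp.*

**Proof.** If $[T]_k=B^n$, then $T$ is a cluster of order at least $n/k\ge J$. The first statement now follows from Proposition 3.5. For the second, we may pass to a subsequence and treat two cases separately.

Let $k\le0.4n$. As in Lemma 4.2, $m\ge e^{n/100}$. Fix $K\ge800$, and let $j\ge0$ be least with $mq_j>K$. If $j\ge1$, then (3) holds, and we take $\mathcal G$ from Proposition 4.5. If $j=0$, let $\mathcal G$ consist of all single points. In both cases the number $X$ of members of $\mathcal G$ contained in $T$ has mean $\mu\to\infty$ and variance $O(\mu)$. So $X\ge\mu/2$ whp.

For $G\in\mathcal G$, apply Lemma 5.1 to $A=\langle G\rangle$. The event in that lemma depends only on $T\setminus A$, so it is independent of the event $G\subseteq T$. Summing over $G$ gives

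$$\frac\mu2\Pr\big(X\ge\mu/2,\ [T]_k\ne B^n\big)\le\frac{2000\mu}K .$$

Hence $\Pr([T]_k\ne B^n)\le4000/K+o(1)$, and $K$ was arbitrary.

Let $k>0.4n$. We have $m^2q_0\ge\Lambda\to\infty$. Couple $T$ so that it contains two independent random sets $T_1,T_2$ of density $p/2$. A fraction $(1-o(1))q_0$ of all pairs of points are at distance between $0.3n$ and $k$. The number of such pairs in $T_1$ has mean $\mu\to\infty$ and variance $O(\mu+\mu^2/m)$, so whp there is one. Its span has codimension $r\le0.7n$.

Whp $T_2$ contains a point whose distance from this span is within $0.05n$ of $r/2$. This point is absorbed, and the codimension drops to at most $0.4n<k$. After that every point is absorbed, so $[T]_k=\langle T\rangle$. Finally, $\Pr(\langle T\rangle\ne B^n)\le2ne^{-m/2}\to0$. □

**Corollary 5.3** *Let $k\le0.4n$, $\omega\to\infty$, and*

$$m_k=\max_{j\ge1}\big(\lambda^j/Q_j\big)^{1/(j+1)}.$$

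*If $m\le m_ke^{-\omega\sqrt{k/n}}$, then whp $[T]_k\ne B^n$. If $m\ge m_ke^{\omega\sqrt{k/n}}$, then whp $[T]_k=B^n$. In particular, the threshold is sharp whenever $k=o(n)$.*

**Proof.** Regard $\Lambda$ and $J$ as functions of $m$. We have $\Lambda(m_k)=1$ and $m_k\ge e^{n/100}$. Since $\tau_i\ge\rho^{i-J}$ for $i<J$, we also have $\Lambda\ge m\rho^{-J^2}$. So $J\ge\sqrt{n/(200k)}$ whenever $m\ge m_k$ and $\Lambda\le\sqrt m$.

Each $N_j$ is proportional to $m^{j+1}$. For $x>0$ this gives

$$\Lambda(m_ke^{-x})\le e^{-xJ(m_k)},\qquad\Lambda(m_ke^x)\ge e^{xJ(m_ke^x)}.$$

Hence $\Lambda\to0$ in the first case and $\Lambda\to\infty$ in the second. □

**Corollary 5.4** *For fixed $k\ge2$, the density at which the $k$-convex hull collapses with probability $\frac12$ is*

$$\frac{k!\,2^{3k/2}\lambda_k}{n^k}\;2^{-\sqrt{2kn}}\left(1+\frac{k^{3/2}\ln n+O_k(1)}{\sqrt{2n}}\right).$$

**Proof.** By Corollary 5.3 it suffices to estimate $m_k2^{-n}$. The maximum defining $m_k$ is attained at $j=J(m_k)$, which is $\Theta(\sqrt n)$ by the preceding proof and Lemma 4.2. For $j=O(\sqrt n)$ we have $Q_j=\Theta(1)\,(n^k/k!)^j2^{k\binom j2-nj}$. With $y=j+1$ ranging over integers of order $\sqrt n$, this gives

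$$\log_2\frac{m_k}{2^n}=\log_2\frac{k!\,\lambda}{n^k}+\frac{3k}2-\min_y\Big(\frac{n-k\log_2n+O(1)}y+\frac{ky}2\Big).$$

The minimum equals $\sqrt{2kn}-k^{3/2}(\log_2n)/\sqrt{2n}+O(n^{-1/2})$. □

For $k=2$ this is Corollary 1.6 of Chen and Yang [4].

# 6 Convex Extensions of Random PDBFs

The hull may cover a false point without collapsing. The quantity $\Psi$ accounts for both possibilities.

**Theorem 6.1** *Let $2\le k\le n$.*

1. *The random pdBf has no $k$-convex extension with probability at most $C\Psi$.*
2. *If $\Psi\to\infty$, then whp it has no $k$-convex extension.*

**Proof.** If $\chi<k$, then a false point lies in the span of a cluster in $T$ of order at least 1. By Propositions 3.4 and 3.5,

$$\Pr(\chi<k)\le C\Lambda+C\sum_{1\le j<J}N_j\min(1,p'\rho^j).\tag{5}$$

Split the sum according to whether $p'\rho^j\le1$. The ratio of consecutive terms is $\rho\tau_j$ in the first part and $\tau_j$ in the second. In each part this ratio is nondecreasing, and by Lemma 2.3(iii) it lies in $[\frac12,2]$ for at most seven values of $j$. The sum is therefore at most a constant times its largest term. The first statement follows from (1).

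For the second statement we pass to a subsequence. If $\Lambda\to\infty$, we apply Theorem 5.2 and note that $F\ne\emptyset$ whp. Otherwise, by (1), we may assume that $N_j\min(1,p'\rho^j)\to\infty$ for some $1\le j<J$. Then $mq_1<\lambda$, which forces $k<n/3$, and (3) holds with $K=2$.

Take $\mathcal G$ from Proposition 4.5. Let $W$ count the pairs $(G,z)$ with $G\in\mathcal G$, $G\subseteq T$ and $z\in F\cap\langle G\rangle$. Its mean is $\mu y$, where

$$\mu=|\mathcal G|p^{j+1}\ge cN_j,\qquad y=(\rho^j-j-1)p'\ge\tfrac12\rho^jp'.$$

Two pairs $(G,z)$ and $(G',z')$ can be positively correlated only if $G\cap G'\ne\emptyset$ or $z=z'$. Those with $G\cap G'\ne\emptyset$ contribute at most $C\mu(y+y^2)$ to the variance. By translation invariance, the others contribute at most $2^np'(\mu y/m')^2$. Therefore

$$\Pr(W=0)\le\frac C{\mu y}+\frac C\mu+\frac1{m'}\to0 .$$

Since $W>0$ implies $\chi<k$, the theorem follows. □

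**Corollary 6.2** *Let $k^*$ be the least $k\ge2$ for which $\Psi\ge1$. If $\omega\to\infty$, then whp*

$$|\chi-k^*|\le\omega\sqrt{n/\ln m}.$$

**Proof.** Write $\Psi(k)$ and $q_0(k)$ to show the dependence on $k$. The numbers $q_i$, $\rho$ and $1/\lambda$ are nondecreasing in $k$, and hence so is $\Psi(k)/q_0(k)$.

If $q_0(k)\ge2/m$, then $\Psi(k)\ge m$. In particular, $k^*$ exists. If $q_0(k)<2/m$, put $t=\lceil n/2\rceil-k\ge1$ and $\theta=q_0(k+1)/q_0(k)$. The binomial distribution function is log-concave, so $\theta^t\ge m/4$. Termwise comparison also gives

$$\theta\ge\frac{n-k}{k+1}\ge1+\frac{2(t-1)}n.$$

Use the first bound when $t\le\sqrt{n\ln m}$ and the second otherwise. In both cases $\ln\theta\ge c\sqrt{(\ln m)/n}$.

Thus, until $\Psi$ reaches $m$, each unit increase of $k$ multiplies it by at least $\exp(c\sqrt{(\ln m)/n})$. Now apply Theorem 6.1 on both sides of $k^*$. □

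For balanced samples of exponential size the answer has a closed form. Let $H$ be the binary entropy function. For $0<\alpha\le\frac12$ put

$$R_1(\alpha)=\max_{1\le j\le1/\alpha-1}\frac{j-\binom j2\alpha+j\alpha\log_2\alpha+(1-j\alpha)\log_2(1-j\alpha)}{j+1},$$

$$R_2(\alpha)=\frac{2-\alpha-H(\alpha)}3 .$$

**Corollary 6.3** *Let $m=m'=2^{Rn}$, where $0<R<1$ is fixed.*

1. *If $R\ge\frac23$, then whp $\chi=1$.*
2. *If $R<\frac23$, then $\chi/n$ converges in probability to the unique $\alpha$ with $\min\{R_1(\alpha),R_2(\alpha)\}=R$.*
3. *If moreover $R_1(\alpha)<R_2(\alpha)$, then whp $[T]_{\chi+1}=B^n$.*

**Proof.** Put $w_j=p\rho^jN_j$. For $j<J$ we have $n-jk\ge k$, and so $p\rho^j\le mq_j/\rho$.

If $J\ge2$, this gives $p\rho^j<1$ for $j<J$, and $w_{J-1}\le\lambda\Lambda/\rho$. The sequence $w_j$ is log-convex, so $\Psi=\max(\Lambda,w_1)$. If $J=1$, then $\Psi=\Lambda$ and $w_1\le mq_0N_1\le\Lambda^2$. In either case, $\Psi$ tends to $0$ or to $\infty$ exactly when $\max(\Lambda,w_1)$ does. For $R\ge\frac23$ and $k=2$ we have $w_1\ge cn^2$, which proves the first statement.

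Suppose that $k/n\to\alpha\in(0,\frac12]$. Then $q_i=2^{-(\varepsilon_i+o(1))n}$, where

$$\varepsilon_i=(1-i\alpha)\Big(1-H\Big(\frac\alpha{1-i\alpha}\Big)\Big)\quad\text{if }(i+2)\alpha\le1,$$

and $\varepsilon_i=0$ otherwise. The entropy terms telescope, giving $R_1=\max_{j\ge1}\frac1{j+1}\sum_{i<j}\varepsilon_i$. So $\Lambda\to0$ if $R<R_1(\alpha)$, and $\Lambda\to\infty$ if $R>R_1(\alpha)$. Also $w_1=2^{(3R-3R_2(\alpha)+o(1))n}$.

Each $\varepsilon_i$ is continuous and nonincreasing in $\alpha$, and $\varepsilon_0$ is strictly decreasing. Hence $\min(R_1,R_2)$ decreases continuously and strictly from $\frac23$ to $0$. Theorem 6.1 now gives the second statement.

By Corollary 6.2, $\chi-k^*$ is bounded in probability. For the third statement it therefore suffices to show that

$$\Pr(\chi<k,\ [T]_k\ne B^n)\to0\quad\text{when }k=k^*+O(1).$$

Here $w_1\to0$, and by Theorem 5.2 we may assume that $\Lambda$ is bounded. As in (5), clusters of order less than $J$ contribute at most $C(w_1+\Lambda/\rho)\to0$.

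A proper subcube of codimension $r$ with $m\beta(r)\ge4n$ has no true point at distance between 1 and $k$ with probability at most $e^{-2n}$. There are $3^n$ subcubes. So whp every proper final subcube in Proposition 2.1 has $m\beta(r)<4n$. This forces $r>k$, and hence $m2^{-r}\le4n/\rho$.

By Proposition 3.5, the expected number of final clusters of order at least $J$ is at most $C\Lambda$. Given $T$, each point outside $T$ is false with probability at most $2p$. These clusters thus contribute at most $C\Lambda n/\rho+o(1)\to0$. □

**Example 6.4** The table gives rounded values of the two rates.

| $\alpha$ | 0.02 | 0.04 | 0.1 | 0.2 | 0.3 |
|---|---|---|---|---|---|
| $R_1(\alpha)$ | 0.703 | 0.569 | 0.336 | 0.143 | 0.059 |
| maximizing $j$ | 9 | 6 | 3 | 2 | 1 |
| $R_2(\alpha)$ | 0.613 | 0.573 | 0.477 | 0.359 | 0.273 |

Numerically, the curves cross near $\alpha=0.039$, $R=0.574$. With $2^{0.336n}$ points of each kind, the two closest true points are at distance about $0.06n$. The convexity index is nevertheless about $0.1n$. At that value of $k$ a chain of four true points appears, and its span absorbs the whole sample.

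# 7 Concluding Remarks

We have located the convexity index of uniformly random data for all sample sizes $m,m'\ge n$. By (1), the benchmark $k^*$ depends on at most $n/k$ of the numbers $N_j$ for each $k$. It can therefore be computed alongside the index of an observed data set. An index well above $k^*$ is evidence against the model of Definition 2.2.

We have not determined the limiting probability of collapse when $\Lambda$ stays bounded away from $0$ and $\infty$. It would also be of interest to treat nonuniform distributions, and to find the non-dominated pairs $(k_1,k_0)$ of [7] for random data, where the true points and the false points are both replaced by their hulls.

# References

[1] M. Aizenman and J.L. Lebowitz. Metastability effects in bootstrap percolation, *Journal of Physics A*, **21** (1988), 3801–3813.

[2] J. Balogh and B. Bollobás. Bootstrap percolation on the hypercube, *Probability Theory and Related Fields*, **134** (2006), 624–648.

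[3] J. Balogh, B. Bollobás, and R. Morris. Bootstrap percolation in high dimensions, *Combinatorics, Probability and Computing*, **19** (2010), 643–692.

[4] W. Chen and J. Yang. *Bootstrap percolation on Hamming graphs*, arXiv:2612.28216, 2026.

[5] Y. Crama, P.L. Hammer, and T. Ibaraki. Cause-effect relationships and partially defined Boolean functions, *Annals of Operations Research*, **16** (1988), 299–326.

[6] O. Ekin, P.L. Hammer, and A. Kogan. On connected Boolean functions, *Discrete Applied Mathematics*, **96–97** (1999), 337–362.

[7] O. Ekin, P.L. Hammer, and A. Kogan. *Convexity and Logical Analysis of Data*, DIMACS Technical Report 98-09, 1998. Also in *Theoretical Computer Science*, **244** (2000), 95–116.

[8] S. Janson, T. Łuczak, T. Turova, and T. Vallier. Bootstrap percolation on the random graph $G_{n,p}$, *Annals of Applied Probability*, **22** (2012), 1989–2047.

[9] M. Kang, M. Missethan, and D. Schmid. *Bootstrap percolation on the high-dimensional Hamming graph*, arXiv:2406.13341, 2024.

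[10] E. Stadtländer, T. Horváth, and S. Wrobel. *Learning weakly convex sets in metric spaces*, arXiv:2105.06251, 2021.

[11] F. Zhu. *Bootstrap percolation on a generalized Hamming cube*, arXiv:2412.20982.
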